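# The Basin of Attraction of Manifold Optimization for Partially Observed Robust PCA

Claude

*Autonomous unpublished manuscript*

**Abstract.** Thresholded gradient descent on the manifold of rank-$r$ matrices solves robust PCA from any initialization whose Frobenius error is a small multiple of $\sigma_r^*$, the smallest nonzero singular value of the target. When each entry is observed with probability $p$, the guarantee of Zhang and Yang loses a power of $p$. This work shows that the loss is real and that its exact exponent is $1/2$. At corruption levels of order $1/(\mu r)$, where $\mu$ is the incoherence, the worst-case basin of attraction has radius $\Theta(\sqrt p\,\sigma_r^*)$. The counterexample corrupts a single row, and both the corruption and the initialization are chosen before the entries are sampled. We also show that the loss disappears for initializations with small rows and columns. Consequently, after one pruning of the spectral initialization, the algorithm succeeds from nearly linearly many entries, at a corruption level that depends on $p$ only logarithmically.

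## 1 Introduction

Robust PCA seeks a low-rank matrix $L^*$ from data $Y=L^*+S^*$, where $S^*$ is sparse but may have arbitrarily large entries. The first recovery guarantees were obtained by convex relaxation [3, 5]. Faster nonconvex methods followed, based on alternating projections [8], factored gradient descent [14], and its preconditioned version [9].

Zhang and Yang [15] proposed gradient descent on the manifold of rank-$r$ matrices, discarding at each step the residuals that are large in both their row and their column. With full observations, their method converges from a Frobenius ball of radius of order $\sigma_r^*$. When entries are observed with probability $p$, their radius is of order $p\sigma_r^*$, and the corruption level tolerated from the spectral initialization also acquires a factor $p$. Their simulations show little dependence on $p$. The method of Yi et al. [14] has no such factor, but it projects every iterate onto a set of incoherent matrices. It is therefore natural to ask whether the factor comes from the algorithm or from its analysis.

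Other work either assumes a radius that depends on $p$ or controls the incoherence of the iterates. For matrix completion without outliers, Riemannian gradient descent converges from a radius proportional to $\sqrt p$ [13], [2, Theorem 4.1]. With outliers, the analyses use sample splitting [6], constraints on row norms [11, 14], or leave-one-out arguments for continuous thresholding functions [12]. We know of no earlier result showing that the radius for robust PCA must shrink with $p$.

The main contribution of this work is such a lower bound. Let $\gamma^*$ be the corrupted fraction of each row and column, and put $\beta=\gamma^*\mu r$. We give a fixed initialization at distance at most $3\sqrt{p/\beta}\,\sigma_r^*$ from which the algorithm of [15] fails with high probability. If the initialization may depend on the sample, distance $9\sqrt p\,\beta^{-1/6}\sigma_r^*$ is enough. For constant $\beta$, both bounds match a convergence theorem with radius $\sqrt p\,\sigma_r^*/200$. Our second contribution is a deterministic bound on the growth of row norms. It replaces the factor $p$ in the corruption level by a logarithmic one, without projecting the iterates.

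We refer throughout to the August 2017 arXiv version of [15]. To our recollection, the journal version already improves the sufficient radius from $p$ to $\sqrt p$, and we claim no novelty for that radius.

Section 2 recalls the algorithm and Section 3 describes the example. Section 4 states the results and compares them with previous work. Section 5 lists what remains open. All proofs are in the Appendix.

## 2 Algorithm

We work with $n\times n$ matrices. Each position belongs to the observed set $\Phi$ independently with probability $p$, and $P_\Phi$ sets the other entries to zero. We write $\|X\|$ for the spectral norm, $\|X\|_\infty$ for the largest absolute entry, and $X_i$ for the $i$-th row.

Fix a thresholding level $\gamma$. In each row of $X$ with $N$ observed entries, *mark* the $\lfloor\gamma N\rfloor$ observed entries of largest absolute value, breaking ties arbitrarily. Do the same in each column. An entry is *removed* if it is marked in both its row and its column. The matrix $F(X)$ is $P_\Phi X$ with the removed entries set to zero.

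For a rank-$r$ matrix $L=U\Sigma V^T$, the projection onto the tangent space $T$ at $L$ is
$$P_TX=UU^TX+XVV^T-UU^TXVV^T .$$
For $\xi\in T$, put $W=L+\xi$. The *projective* retraction $R_L(\xi)$ is the best rank-$r$ approximation of $W$. The *orthographic* retraction is $R_L(\xi)=WV(U^TWV)^{-1}U^TW$; see [1]. The two algorithms of [15] iterate
$$L^+=R_L(-\eta P_TD),\qquad D=F(L-Y).\tag{1}$$
All of our results hold for both retractions and every way of breaking ties.

## 3 The example

Let $\mu\ge1$, and suppose that $m=n/(\mu r)$ and $\gamma^*n$ are positive integers. Put
$$\beta=\gamma^*\mu r,\qquad d=pm,\qquad A=3\sqrt{d/\beta}.$$
Let $L^*$ be block diagonal, with $r$ constant blocks of size $m\times m$, padded with zeros. The first block has entries $1$, and each other block has any value at least $1$. Then $\sigma_r^*=m$, the incoherence is $\mu$, and for $r\ge2$ the condition number is arbitrary. Corrupt only the first row, by setting
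$$Y_{1j}=A\qquad\text{for }1\le j\le\gamma^*n=\beta m.\tag{2}$$

The following heuristic explains the construction; the proof does not rely on it. Suppose the first block of the iterate is $xy^T$ with $x=(\alpha,1,\dots,1)$. A column observed in the first row contributes about $(\alpha y_j-Y_{1j})^2+d(y_j-1)^2$ to the squared residual. Minimizing over $y_j$ leaves
$$\frac{d(\alpha-Y_{1j})^2}{d+\alpha^2},$$
which is the loss of total least squares.

Once $\alpha^2\gg d$, a clean column fits the first row by shrinking $y_j$ almost to zero, and then it hardly pulls on $\alpha$. The outliers keep pulling $\alpha$ toward $A$. Thresholding does not help. A removed clean entry keeps $y_j\approx1$, so its residual stays large and it is removed again at the next step. Only a fraction $p$ of the columns take part, so all of this happens close to $L^*$.

## 4 Theoretical analysis

Let $L^*=U^*\Sigma^*V^{*T}$ have singular values $\sigma_1^*\ge\dots\ge\sigma_r^*>0$, condition number $\kappa$, and tangent space $T_*$. The letters $c$ and $C$ denote sufficiently small and sufficiently large absolute constants. "With high probability" means with probability $1-O(n^{-3})$. We make three assumptions.

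1. Every row of $U^*$ and $V^*$ has squared norm at most $\mu r/n$.
2. $S^*$ has at most $\gamma^*n$ nonzero entries in each row and column. Both $L^*$ and $S^*$ are fixed before $\Phi$ is drawn.
3. The parameters satisfy
$$2\gamma^*\le\gamma\le\frac{c}{\mu r},\qquad p\ge\frac{C\log n}{\gamma n}.\tag{3}$$

**Theorem 1 (Convergence rate).** *With high probability, for every rank-$r$ matrix $L^{(0)}$ with $\|L^{(0)}-L^*\|_F\le\sqrt p\,\sigma_r^*/200$ and every $0<\eta\le1/(18p)$,*
$$\|L^{(k)}-L^*\|_F\le(1-\eta p/8)^k\,\|L^{(0)}-L^*\|_F.\tag{4}$$

Our main result shows that $\sqrt p$ cannot be replaced by a larger order.

**Theorem 2 (Lower bound).** *Consider the example of Section 3. Assume (3) and*
$$\frac{C\log n}{\gamma^*n}\le p\le c\beta .$$
*With high probability, the following hold for every sequence of step sizes $0<\eta_k\le c\beta/p$.*

*(a) Let $L^{(0)}$ be $L^*$ with its first row multiplied by $A$. Then*
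$$\|L^{(0)}-L^*\|_F\le3\sqrt{p/\beta}\,\sigma_r^*,\qquad \inf_k\|L^{(k)}-L^*\|_F\ge\sqrt{p/\beta}\,\sigma_r^*.$$

*(b) There is a rank-$r$ matrix $L^{(0)}$, depending on $\Phi$, such that*
$$\|L^{(0)}-L^*\|_F\le9\sqrt p\,\beta^{-1/6}\sigma_r^*,\qquad \inf_k\|L^{(k)}-L^*\|_F\ge4\sqrt p\,\beta^{-1/6}\sigma_r^*.$$
*If $\sum_k\eta_k=\infty$, then moreover $\|L^{(k)}-L^*\|_F\ge\sqrt{p/\beta}\,\sigma_r^*$ for all large $k$.*

*Remark 1.* Let $\beta$ be any small constant. For step sizes up to a small multiple of $1/p$, Theorems 1 and 2 show that the worst-case radius is $\Theta(\sqrt p\,\sigma_r^*)$. This holds from $p$ of order $\mu r\log n/n$ up to a small constant. By part (a), drawing a fresh sample after initialization does not enlarge the radius.

*Remark 2.* The iteration can greatly amplify a small error. Take $\beta$ of order $p$, which is allowed when $p$ is small and $p^2\ge C\mu r\log n/n$. In part (b), an initial error of $O(p^{1/3})\sigma_r^*$ then grows to a constant multiple of $\sigma_r^*$.

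Both bad initializations have one very long row. Excluding long rows and columns restores a radius independent of $p$. Let $\rho(L)$ be the largest Euclidean norm of a row or column of $L$, and put
$$\rho_*=\sigma_1^*\sqrt{\mu r/n}\ \ge\rho(L^*),\qquad \ell=\log(e/p).$$

**Theorem 3 (Convergence rate, incoherent initialization).** *There is an absolute constant $c_1>0$ with the following property. Suppose*
$$\gamma\le\frac{c_1}{\mu r\kappa^2\ell^2},\qquad 0<\eta\le\frac{c_1}{p\mu r\kappa^2\ell}.$$
*With high probability, (4) holds for every rank-$r$ matrix $L^{(0)}$ with $\|L^{(0)}-L^*\|_F\le c_1\sigma_r^*$ and $\rho(L^{(0)})\le8\rho_*$.*

To obtain such an initialization, let $\hat L$ be a best rank-$r$ approximation of $F(Y)/p$. Form $L^{(0)}$ by setting to zero all rows and columns of $\hat L$ whose norms exceed $4\|\hat L\|\sqrt{\mu r/n}$. Similar corrections appear in [7, 14], and the next estimate follows the initialization analysis of [14].

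**Theorem 4 (Initialization).** *If $\gamma\le c/(\mu r^{3/2}\kappa)$ and $p\ge C\mu r^2\kappa^2\log n/n$, then with high probability this $L^{(0)}$ has rank $r$ and satisfies both conditions on $L^{(0)}$ in Theorem 3.*

### 4.1 Comparison with previous works

Table 1 uses the four criteria of [15]: the initialization radius, the number of iterations from within that radius to relative accuracy $\varepsilon$, and the corruption levels tolerated from a perfect and from a spectral initialization.

| | Radius | Iterations | Corruption (perfect) | Corruption (spectral) |
|---|---|---|---|---|
| [14], with projections | $\sigma_r^*/\kappa$ | $\kappa\mu r\log\frac1\varepsilon$ | $\frac1{\kappa^2\mu r}$ | $\frac1{\mu r\max(\sqrt r\kappa^{3/2},\,\kappa^2)}$ |
| [15] | $p\sigma_r^*$ | $p^{-2}\log\frac1\varepsilon$ | $\frac1{\mu r}$ | $\frac p{\mu r^{3/2}\kappa}$ |
| This work | $\sqrt p\,\sigma_r^*$ (sharp) | $\log\frac1\varepsilon$ | $\frac1{\mu r}$ | $\frac1{\mu r\max(\sqrt r\kappa,\,\kappa^2\ell^2)}$ |

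*Table 1. Orders of the guarantees under partial observation. The first two rows are as tabulated in [15].*

Theorem 1 justifies the step sizes of order $1/p$ used in the experiments of [15]. Theorems 3 and 4, with $\gamma$ at its upper limit, require $O(\mu r\kappa^2(r+\ell^2)\,n\log n)$ observations.

The closest projection-free guarantee we know is that of Wang and Wei [12], for singular value projection with continuous thresholding. It requires $O(\mu^3r^3\kappa^4n\log n)$ observations and $\gamma^*=O(1/(\mu^2r^2\kappa^2))$. Our bounds have smaller powers of $\mu$ and $r$, and our sample size has a smaller power of $\kappa$. Their bounds have no factor $\ell^2$, and they also control the entrywise error.

## 5 Conclusion

The dependence on $p$ in the initialization radius of [15] belongs to the algorithm, and its exponent is $1/2$. The polynomial dependence on $p$ in the iteration count and in the corruption level can be removed, the latter by pruning the initialization once.

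Several questions remain. As $\beta\to0$, our two bounds on the radius differ by a factor $\beta^{-1/6}$, and we have not determined the exact dependence on $\beta$. Theorem 2 does not cover step sizes above $c\beta/p$. We also do not know whether the pruning step or the factor $\ell^2$ is necessary.

## Appendix

### A. Proof of Theorem 1

Write $\Delta=L-L^*$ and $\xi=-\eta P_TD$. The identities $L=LL^\dagger L$ and $L^*=L^*L^{*\dagger}L^*$ give
$$\begin{aligned}P_{T_*}^\perp\Delta&=(I-U^*U^{*T})\,\Delta L^\dagger\Delta\,(I-V^*V^{*T}),\\ P_T^\perp\Delta&=-(I-UU^T)\,\Delta L^{*\dagger}\Delta\,(I-VV^T).\end{aligned}\tag{5}$$
If $\|\Delta\|_F\le\sigma_r^*/2$, both matrices have Frobenius norm at most $2\|\Delta\|_F^2/\sigma_r^*$. We use four lemmas, proved in Appendix E.

**Lemma 1.** *Under (3), the following hold with high probability.*

*(a) Every row and column has between $0.9pn$ and $1.1pn$ observed entries, of which at most $0.7\gamma pn$ are corrupted. Hence it has between $0.8\gamma pn$ and $1.1\gamma pn$ marks.*

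*(b) $0.95p\|X\|_F^2\le\|P_\Phi X\|_F^2\le1.05p\|X\|_F^2$ for all $X\in T_*$.*

*(c) For all nonnegative vectors $a,a'$,*
$$\sum_{(i,j)\in\Phi}a_ia'_j\le2p\|a\|_1\|a'\|_1+3\log n\,\big(\|a\|_1\|a'\|_\infty+\|a\|_\infty\|a'\|_1\big).$$

**Lemma 2.** *Assume Lemma 1(a). For any matrix $\Delta$, let $D=F(\Delta-S^*)$, and let $\Psi$ be the set of observed positions that are corrupted or removed. Then $\Psi$ has at most $2\gamma pn$ elements in each row and column, $\|D\|_\infty\le\|\Delta\|_\infty$, and*
$$D=P_\Phi D,\qquad D=\Delta\text{ on }\Phi\setminus\Psi,\qquad\|P_\Psi D\|_F^2\le2\|P_\Phi\Delta\|_F^2.\tag{6}$$

The next lemma is deterministic and allows rectangular matrices.

**Lemma 3.** *Let $L,L^*$ have rank $r$ with $\|\Delta\|_F\le\sigma_r^*/100$, and let $D$ satisfy (6). Assume that*

- *$0.9p\|X\|_F^2\le\|P_\Phi X\|_F^2\le1.1p\|X\|_F^2$ on $T_*$;*
- *$\Psi\subset\Phi$ has at most $s$ elements in each row and column, the rows of $U^*,V^*$ have squared norm at most $\nu$, and $s\nu\le p/20000$.*

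*If*
$$\max\big(\|P_\Phi P_{T_*}^\perp\Delta\|_F,\ \|P_\Phi P_T^\perp\Delta\|_F\big)\le\sqrt p\,\|\Delta\|_F/100,\tag{7}$$
*then $\|D\|_F\le2\sqrt p\|\Delta\|_F$ and $\langle P_TD,\Delta\rangle\ge\frac p2\|\Delta\|_F^2$. If $\|\Delta\|_F\le\sqrt p\,\sigma_r^*/200$, then (7) holds and $\|P_TD\|_F\le3p\|\Delta\|_F$.*

**Lemma 4** (cf. [15, Lemma 3]). *If $\xi\in T$ and $\delta=\|\xi\|_F/\sigma_r(L)\le1/4$, then $R_L(\xi)$ is well defined, has rank $r$, and satisfies $\|R_L(\xi)-L-\xi\|_F\le\delta\|\xi\|_F$.*

Suppose that $\|\Delta\|_F\le\sigma_r^*/100$, that $\eta p\le1$, and that
$$\langle P_TD,\Delta\rangle\ge\tfrac p2\|\Delta\|_F^2,\qquad\eta\|P_TD\|_F^2\le\tfrac p2\|\Delta\|_F^2.\tag{8}$$
Expanding the square gives
$$\|\Delta+\xi\|_F\le(1-\eta p/4)\|\Delta\|_F.\tag{9}$$
Since $\|\xi\|_F^2\le\frac12\eta p\|\Delta\|_F^2$, Lemma 4 bounds the retraction error by $\eta p\|\Delta\|_F/8$. Thus (8) implies
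$$\|L^+-L^*\|_F\le(1-\eta p/8)\|\Delta\|_F.$$

By Lemmas 1 and 2, Lemma 3 applies with $s\nu=2\gamma\mu rp$. It gives (8) throughout the ball of Theorem 1 when $\eta\le1/(18p)$. The theorem follows by induction. ∎

### B. Proof of Theorem 2

We construct a set that (1) maps into itself. We need one more lemma, in which all $O(\cdot)$ terms are scalars.

**Lemma 5.** *Let $L=xy^T\ne0$ and $\xi=-\eta P_TD$, with $\delta=\|\xi\|_F/\|L\|_F\le1/4$. Then $R_L(\xi)=x^+y^{+T}$, where $\|y^+\|=\|y\|$ and*
$$x^+=(1+O(\delta^2))x-(1+O(\delta))\frac{\eta Dy}{\|y\|^2},\qquad y^+=(1+O(\delta))y-(1+O(\delta))\frac{\eta D^Tx}{\|x\|^2}.$$

**Parameters.** Fix a small absolute constant $\epsilon$. Constants in $O(\cdot)$ do not depend on $\epsilon$, and matrix errors are measured in Frobenius norm. Put
$$\alpha_0=3(dA)^{1/3}=3^{4/3}\sqrt d\,\beta^{-1/6},\qquad\tau=\sqrt{dm},\qquad h=\eta/m.$$
For $\alpha\in[\alpha_0,3A]$, put $w=A/\alpha\ge1/3$ and $\theta=h\alpha^2$. Choosing $c$ and $C$ in terms of $\epsilon$, we have $\alpha_0\le A/3$ and
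$$\frac d{\alpha^2},\quad\beta w^2,\quad\frac\alpha d,\quad\frac{\alpha^2}m,\quad\theta,\quad p,\quad\gamma\mu r\ \le\ \epsilon^4.\tag{10}$$
Indeed, the first two quantities are $O(\beta^{1/3})$. The third is $O((\beta d)^{-1/2})$, where $\beta d=\gamma^*pn\ge C\log n$. The others are $O(c)$. Note also that $\eta p=hd$ and $p\tau=d^{3/2}/\sqrt m=d\sqrt p$.

**The sample.** Let $\omega$ be the set of columns $j\le m$ observed in the first row, and let $B\subset\omega$ be the corrupted ones. Put $\mathcal I=\{2,\dots,m\}$ and $\mathcal J=\{1,\dots,m\}\setminus\omega$. By Chernoff bounds, with high probability Lemma 1 holds together with the following:

- $|\omega|=(1+O(\epsilon))d$ and $|B|=(1+O(\epsilon))\beta d$.
- Every column $j\le m$ has $(1+O(\epsilon))d$ observed entries in the rows $\mathcal I$.
- Every row in $\mathcal I$ has at most $\beta d$ observed entries in the columns $\omega$.

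For the last item, condition on the first row; the mean is then at most $2pd\le2c\beta d$. The rest of the proof is deterministic. Every row and column has at least one and at most $2\epsilon^4d$ marks.

The isometry assumption of Lemma 3 holds for the all-ones matrix on $\mathcal I\times\mathcal J$. To see this, write a tangent vector as $X_{ij}=a_i+a'_j$ with $\sum_i a_i=0$, so that $\|X\|_F^2=|\mathcal J|\|a\|^2+|\mathcal I|\|a'\|^2$. Extending $a,a'$ by zeros gives a matrix $\tilde X\in T_*$ supported on the first block, with
$$\|\tilde X\|_F^2=(1+O(p))\|X\|_F^2,\qquad0\le\|P_\Phi\tilde X\|_F^2-\|P_\Phi X\|_F^2\le\beta d\|a\|^2\le2\beta p\|X\|_F^2.$$
The claim now follows from Lemma 1(b).

**Reduction to one block.** We consider iterates that agree with $L^*$ outside the first block. Then $D$ and $\xi$ are supported on that block, and the orthographic retraction acts on it alone. The same holds for the projective retraction if the block has norm at least $3m/4$ and $\|\xi\|_F\le m/4$. Steps 1 and 2 verify these bounds. From now on $L$ denotes the first block, written as
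$$L=xy^T,\qquad\|y\|^2=m,\qquad\alpha=x_1.$$
Its first row has norm $|\alpha|\sqrt m$, so
$$\|L-L^*\|_F\ge(\alpha-1)\sqrt m.\tag{11}$$

**The invariant set.** Fix a set $G\subset\omega\setminus B$ whose size is the number of marks in the first row. Put $H=\omega\setminus(B\cup G)$, and let $E$ be the restriction of $L-L^*$ to $\mathcal I\times\mathcal J$. Call $L$ *admissible* if

- (A1) $\alpha_0\le\alpha\le3A$;
- (A2) $|y_j-1|\le1/2$ for $j\in G$;
- (A3) $\|E\|_F\le\epsilon\tau$, and the mean $\bar y$ of $y$ over $\mathcal J$ is positive;
- (A4) the entries marked in the first row of $L-Y$ are those in $G$.

For $j\in\omega$, define
$$w_j=\frac{Y_{1j}}\alpha,\qquad t_j=\frac d\alpha(1-w_j),\qquad b_j=\frac d\alpha(1+w_j),\qquad z_j=L_{1j}-Y_{1j}-t_j.$$
Here $t_j$ is the approximate equilibrium residual suggested by Section 3, and $b_j\ge|t_j|$ is its scale. Put
$$Z=\max_{j\in B\cup H}|z_j|/b_j,\qquad M=1+Z.$$

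Let $\mathcal T$ be the set of matrices satisfying (A1)–(A3) and $Z\le1/10$. These matrices are admissible. Indeed, their first-row residuals are at least $0.4\alpha$ on $G$, while on $B\cup H$ the absolute residuals are at most
$$1.1b_j\le4.4\,dA/\alpha^2\le4.4\alpha/27<0.2\alpha.$$
This is where $\alpha\ge\alpha_0$ is used, and it is the source of the exponent $1/6$.

Steps 1–3 concern an arbitrary admissible $L$.

**Step 1: the columns in $\omega$.** By (A2) and (A4), $|L_{1j}-Y_{1j}|\le1.5\alpha$ on $\omega$. Together with (10), this gives
$$|y_j|\le1.5+w_j\ \ (j\in\omega),\qquad\sum_{j\in\omega}(1+w_j)^2=O(d),\qquad M=O(\alpha^2/d).\tag{12}$$
In particular, $Mhd=O(\theta)$ and $\|y_{\mathcal J}\|^2=(1-O(p))m$. By (A3), $\|x_{\mathcal I}\|\|y_{\mathcal J}\|=(1+O(\epsilon))m$. Hence $\|x_{\mathcal I}\|^2$ and $\|x\|^2$ are both $(1+O(\epsilon))m$.

Averaging the columns of $E$ gives $\|\bar yx_{\mathcal I}-\mathbf 1\|\le2\epsilon\sqrt d$. Since $\bar y>0$, it follows that $\bar y=1+O(\epsilon)$. Consequently $|x_i|=O(\sqrt d)$ on $\mathcal I$. Moreover, over any set of $(1+O(\epsilon))d$ indices in $\mathcal I$, both $\sum x_i$ and $\sum x_i^2$ equal $(1+O(\epsilon))d$.

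Apply this to the entries of a column $j\in\omega$ that are observed and not removed. We obtain
$$\sum_{i\in\mathcal I}x_iD_{ij}=d(y_j-1)+O(\epsilon d(1+w_j)),\qquad\sum_{i\in\mathcal I}D_{ij}^2=O(d(1+w_j)^2).\tag{13}$$

For $j\in G$, the residual at $(1,j)$ is at least $0.4\alpha$, while the other residuals in that column are $O(\sqrt d)$. So $(1,j)$ is also marked in its column, and $D_{1j}=0$.

For $j\in B\cup H$, we have $D_{1j}=t_j+z_j$, so $|D_{1j}|\le Mb_j$. Thus $y_j-w_j=D_{1j}/\alpha=O(\epsilon M(1+w_j))$, and (13) yields
$$(D^Tx)_j=\alpha\big(z_j+O(\epsilon Mb_j)\big)\qquad(j\in B\cup H).\tag{14}$$

**Step 2: the size of the step.** Write $D=D'+D''$, where $D'$ is supported on $\mathcal I\times\mathcal J$ and $D''$ on the columns $\omega$. Put $u=x/\|x\|$, $v=y/\|y\|$, and $\varphi=(Dy)_1$.

By (12)–(14), $\|D''^Tx\|=O(Md^{3/2})$ and $|\varphi|=O(Md^2/\alpha)$. Each row of $D''$ in $\mathcal I$ has at most $\beta d$ nonzero entries, so Cauchy–Schwarz gives
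$$\|(D''y)_{\mathcal I}\|^2\le\beta d\sum_{j\in\omega}y_j^2\sum_{i\in\mathcal I}D_{ij}^2=O(\beta w^2d^3).$$
By (10), therefore, $\|D''^Tu\|=O(Mp\tau)$ and $\|D''v\|=O(\epsilon^2Mp\tau)$. In the formula
$$P_TD''=uu^TD''+(I-uu^T)D''vv^T,$$
the first term vanishes on the columns $\mathcal J$.

Let $T'$ be the tangent space at the submatrix $L_{\mathcal I\times\mathcal J}$. Apply Lemma 3 to this submatrix and the all-ones target, with $\Psi$ the removed positions and $s\nu=O(\epsilon^4p)$. By (A3),
$$\langle P_{T'}D',E\rangle\ge\tfrac p2\|E\|_F^2,\qquad\|P_{T'}D'\|_F\le3p\|E\|_F.\tag{15}$$
The singular vectors of the submatrix are the normalizations of $u_{\mathcal I}$ and $v_{\mathcal J}$, whose norms are $1-O(\epsilon)$. Hence $\|P_TD'\|_F=O(p\|E\|_F)$, and the restriction of $P_TD'$ to $\mathcal I\times\mathcal J$ is $P_{T'}D'+O(\epsilon p\|E\|_F)$. Altogether,
$$\xi_{\mathcal I\times\mathcal J}=-\eta P_{T'}D'+O(\epsilon^2Mhd\,\tau),\qquad\|\xi\|_F=O(Mhd\,\tau),\qquad\delta=O(Mhd\sqrt p).\tag{16}$$
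In particular, $\delta=O(\epsilon^2Mhd)=O(\epsilon^2)$.

**Step 3: one iteration.** Lemma 5 gives
$$\alpha^+=\alpha-(1+O(\epsilon))h\varphi+O(\delta^2\alpha)=(1+O(\epsilon Mhd))\alpha.\tag{17}$$
Combined with (13), it also gives
$$y_j^+-1=(1-hd)(y_j-1)+O(\epsilon Mhd)\qquad(j\in G).\tag{18}$$

For $j\in B\cup H$, use (14), (17) and $hd|L_{1j}|=O(\theta b_j)$ to obtain
$$L_{1j}^+=\alpha^+y_j^+=L_{1j}-\theta z_j+O(\epsilon M\theta b_j).\tag{19}$$
By (17), $t_j$ and $b_j$ change by $O(\epsilon Mhd\,b_j)=O(\epsilon\theta b_j)$. Therefore
$$Z^+\le(1-\theta)Z+O(\epsilon M\theta).\tag{20}$$

Finally, (15) and $\eta p\le1/18$ allow us to apply (9) to the submatrix. With (16) and Lemma 4, this gives
$$\|E^+\|_F\le(1-hd/4)\|E\|_F+O(\epsilon^2Mhd\,\tau).\tag{21}$$
Since $\|y^+-y\|=O(\delta\sqrt m)$, the mean $\bar y$ remains positive.

**Step 4: $\mathcal T$ is invariant.** Let $L\in\mathcal T$, so that $M\le1.1$. For small $\epsilon$, (18), (20) and (21) show that $L^+$ satisfies (A2), $Z^+\le1/10$ and (A3).

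For (A1) we estimate $\varphi=\sum_{j\in B\cup H}D_{1j}y_j$. On $H$ we have $|D_{1j}|\le1.2d/\alpha$ and $|y_j|=|1+D_{1j}|/\alpha\le1.3d/\alpha^2$. So $H$ contributes at most $2d^3/\alpha^3$ in absolute value. On $B$ we have $y_j=(1+O(\epsilon))w$ and
$$\frac d\alpha(0.9-1.1w)\le D_{1j}\le\frac d\alpha(1.1-0.9w).$$
Thus $D_{1j}\le-0.35dw/\alpha$ if $w\ge2$, and $D_{1j}\ge0.35dw/\alpha$ if $w\le1/2$. Also, by the choice of $A$,
$$|B|\,dw^2/\alpha=(9+O(\epsilon))\,d^3/\alpha^3.$$
Since $0.35\cdot9-2>1$, we conclude that
$$\varphi\le-d^3/\alpha^3\ \text{ if }\alpha\le A/2,\qquad\varphi\ge d^3/\alpha^3\ \text{ if }\alpha\ge2A.$$

The retraction term in (17) cannot reverse this drift, because (16) and (10) give
$$\delta^2\alpha=O(\theta\alpha^2/m)\cdot hd^3/\alpha^3=O(\epsilon)\,hd^3/\alpha^3.$$
Hence
$$\alpha^+\ge\alpha+\frac{hd^3}{2\alpha^3}\ \text{ if }\alpha\le A/2,\qquad\alpha^+\le\alpha\ \text{ if }\alpha\ge2A.\tag{22}$$
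In all cases $|\alpha^+-\alpha|\le\alpha/10$, by (17). Thus (A1) is preserved and $L^+\in\mathcal T$. The same argument shows that, within $\mathcal T$, the condition $\alpha\ge0.45A$ is preserved.

**Step 5: proof of (b).** Take $x=(2\alpha_0,1,\dots,1)$. Put $y_j=1$ on $G$ and $y_j=(Y_{1j}+t_j)/\alpha$ on $B\cup H$. On $\mathcal J$, let $y$ equal the positive constant that makes $\|y\|^2=m$.

Since $\|y_\omega\|^2=O(d)$, this constant is $1+O(p)$. Thus $Z=0$ and $\|E\|_F=O(\sqrt p\,\tau)<\epsilon\tau$, so $xy^T\in\mathcal T$. Its error is at most
$$\sqrt m\,\big(\|x-\mathbf 1\|+\|y-\mathbf 1\|\big)\le\sqrt m\,\big(2\alpha_0+O(\sqrt d)\big)\le9\sqrt p\,\beta^{-1/6}m.$$
All iterates remain in $\mathcal T$, and (11) gives the first lower bound. If $\sum\eta_k=\infty$, then (22) forces $\alpha$ above $A/2$ in finitely many steps. From then on $\alpha\ge0.45A=1.35\sqrt{d/\beta}$, and (11) gives the second lower bound.

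**Step 6: proof of (a).** Here $x=(A,1,\dots,1)$ and $y=\mathbf 1$, so the initial error is $(A-1)\sqrt m\le3\sqrt{p/\beta}\,m$. The first-row residual is $0$ on $B$ and $A-1$ on $\omega\setminus B$. Choose $G$ to be the set marked in that row at the first iteration. Then $L^{(0)}$ is admissible, with $E=0$ and $Z_0=O(1/\beta)$.

Suppose that $L^{(0)},\dots,L^{(k)}$ are admissible, each with $Z>1/10$ and $\alpha\in[0.9A,1.1A]$. Then $M_i\le11Z_i$, so (20) gives $Z_i-Z_{i+1}\ge\theta_iM_i/22$. Summing,
$$\sum_{i\le k}M_ih_id=O(\beta)\sum_{i\le k}\theta_iM_i=O(\beta Z_0)=O(1).$$
By (17), (18) and (21), the iterate $L^{(k+1)}$ has $\alpha=(1+O(\epsilon))A$, $|y_j-1|=O(\epsilon)$ on $G$, and $\|E\|_F=O(\epsilon^2\tau)$. It therefore satisfies (A1)–(A3), again with $\alpha\in[0.9A,1.1A]$.

To check (A4), let $q\ge0.4\alpha$ be the smallest first-row residual on $G$ at time $k$. By (17) and (18), $q^+\ge q-O(\epsilon\theta\alpha)$. On $B\cup H$ we have $|D_{1j}|\le q$, $b_j=O(\epsilon\alpha)$ and $Mb_j=O(\alpha)$. So (19) gives
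$$|L_{1j}^+-Y_{1j}|\le(1-\theta)q+O(\epsilon\theta\alpha)<q^+,$$
and (A4) persists.

By induction, either $\alpha\ge0.9A$ forever, or the iterates enter $\mathcal T$ with $\alpha\ge0.9A$. In both cases $\alpha\ge0.45A$ at all times, and (11) completes the proof. ∎

### C. Proof of Theorem 3

**Lemma 6.** *In the setting of Lemma 4, for every row $i$,*
$$\|R_L(\xi)_i\|^2\le(1+2\delta^2)\|(L+\xi)_iV\|^2+\delta^2\|L_i\|^2.$$

Put $\bar\rho^2=100\ell\rho_*^2$. We first analyze one step from a matrix $L$ with $\rho(L)\le\bar\rho$ and $\|\Delta\|_F\le c_1\sigma_r^*$. The rows of $U,V,U^*,V^*$ then have norm at most $2\bar\rho/\sigma_r^*$. The entries of $L$ and $L^*$ are at most $2\bar\rho^2/\sigma_r^*$ in absolute value.

*Contraction.* The rows of $(I-UU^T)\Delta$ and the columns of $\Delta(I-VV^T)$ have norm at most $3\bar\rho$, and likewise with $U^*,V^*$. So either matrix $Q$ in (5) satisfies $Q_{ij}^2\le4a_ia_j'/\sigma_r^{*2}$, for nonnegative vectors $a,a'$ with sums at most $\|\Delta\|_F^2$ and entries at most $9\bar\rho^2$. Lemma 1(c) gives
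$$\|P_\Phi Q\|_F^2\le\frac{4\|\Delta\|_F^2}{\sigma_r^{*2}}\big(2p\|\Delta\|_F^2+54\bar\rho^2\log n\big)=O(c_1)\,p\|\Delta\|_F^2,$$
where we used $\log n/n\le\gamma p$. Thus (7) holds for small $c_1$.

By Lemma 1(a) and Cauchy–Schwarz, $\|D_iV\|^2\le\Lambda\|D_i\|^2$ with $\Lambda=440p\mu r\kappa^2\ell$, and likewise for columns. For small $c_1$ we have $\eta\Lambda\le1/16$. Since $\|P_TD\|_F^2\le2\Lambda\|D\|_F^2$, Lemma 3 gives (8). The error therefore contracts by the factor $1-\eta p/8$, and $\delta^2\le\eta p\|\Delta\|_F^2/\sigma_r^{*2}$.

*Growth of rows.* Since $\xi V=-\eta DV$ and $\eta\Lambda\le1$,
$$\|(L+\xi)_iV\|^2\le\|L_i\|^2+\eta\sum_j\big(D_{ij}^2-2D_{ij}L_{ij}\big).$$
Unobserved and removed entries contribute zero to the sum. Any other clean entry contributes $L_{ij}^{*2}-L_{ij}^2\le L_{ij}^{*2}$. These contributions total at most $1.05p\rho_*^2$, by Lemma 1(b) applied to $e_ie_i^TL^*\in T_*$.

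By Lemma 2, a corrupted entry contributes at most $(D_{ij}-L_{ij})^2\le36\bar\rho^4/\sigma_r^{*2}$. There are at most $\gamma pn$ such entries, so they total $O(\gamma\mu r\kappa^2\ell^2)p\rho_*^2\le0.95p\rho_*^2$. Lemma 6 and the same argument for columns now give
$$\rho(L^+)^2\le(1+3\delta^2)\big(\rho(L)^2+2\eta p\rho_*^2\big).\tag{23}$$

*Induction.* Let $k_0=\lceil4\ell/(\eta p)\rceil$, so that $k_0\eta p\le5\ell$. As long as $\rho\le\bar\rho$, contraction gives $\sum_k\delta_k^2\le8c_1^2$. By (23) and induction,
$$\rho(L^{(k)})^2\le e^{24c_1^2}(64+10\ell)\rho_*^2\le\bar\rho^2\qquad(k\le k_0).$$
Thus (4) holds up to time $k_0$, when the error is at most $c_1e^{-\ell/2}\sigma_r^*\le\sqrt p\,\sigma_r^*/200$. Theorem 1 gives (4) thereafter. ∎

### D. Proof of Theorem 4

Apply Lemma 2 with $\Delta=-L^*$. The matrix $F(Y)-P_\Phi L^*$ has at most $2\gamma pn$ nonzero entries in each row and column, each of size at most $2\mu r\sigma_1^*/n$. Its spectral norm is therefore at most $4\gamma\mu rp\sigma_1^*$.

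The matrix $p^{-1}P_\Phi L^*-L^*$ is a sum of independent centered matrices of norm at most $\mu r\sigma_1^*/(pn)$, with variance parameter at most $\rho_*^2/p$. By the matrix Bernstein inequality [10], its norm is $O(\sigma_1^*\sqrt{\mu r\log n/(pn)})$ with high probability. Hence
$$\|\hat L-L^*\|_F\le2\sqrt{2r}\,\|F(Y)/p-L^*\|\le c_1\sigma_r^*/2.$$

The pruning threshold then lies in $[2\rho_*,8\rho_*]$, so $\rho(L^{(0)})\le8\rho_*$. A deleted row satisfies $\|L_i^*\|\le\rho_*\le\|\hat L_i-L_i^*\|$, and similarly for a deleted column. Therefore
$$\|L^{(0)}-L^*\|_F^2\le3\|\hat L-L^*\|_F^2\le c_1^2\sigma_r^{*2}.$$
Pruning cannot increase the rank, and Weyl's inequality shows that the rank is at least $r$. ∎

### E. Proof of Lemmas

**Proof of Lemma 1.** Part (a) follows from Chernoff bounds, since $\gamma pn\ge C\log n$.

Part (b) is the tangent-space isometry of [4], in the form of [14, Lemma 9]. It states that for $0<t<1$ and $p\ge C\mu r\log n/(t^2n)$, with probability at least $1-2n^{-3}$,
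$$\big|\|P_\Phi X\|_F^2-p\|X\|_F^2\big|\le tp\|X\|_F^2\qquad\text{for all }X\in T_*.$$

Part (c) is a standard discrepancy estimate; compare [7]. For nonempty index sets $K,K'$, the count $N=|\Phi\cap(K\times K')|$ satisfies $\mathbb Ee^N\le e^{2p|K||K'|}$. Markov's inequality and a union bound show that
$$N\le2p|K||K'|+3(|K|+|K'|)\log n$$
for all $K,K'$, except with probability $O(n^{-4})$. Apply this to $K=\{i:a_i>t\}$ and $K'=\{j:a'_j>t'\}$, and integrate over $0\le t\le\|a\|_\infty$ and $0\le t'\le\|a'\|_\infty$. ∎

**Proof of Lemma 2.** The bound on $\Psi$ and the first two claims of (6) are immediate. Each row has at least as many marks as corrupted observed entries. So if $q$ of its corrupted observed entries are unmarked, then at least $q$ of its clean entries are marked.

Those clean entries are entries of $P_\Phi\Delta$, and each is at least as large in absolute value as every unmarked entry. Hence the unmarked corrupted entries of row $i$ are bounded by $\|\Delta\|_\infty$, and their squares sum to at most $\|(P_\Phi\Delta)_i\|^2$. The same holds for columns. A corrupted entry that is not removed is unmarked in its row or in its column, which proves the remaining claims. ∎

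**Proof of Lemma 3.** Any $X\in T_*$ can be written as $U^*X_1^T+X_2V^{*T}$ with $\|X\|_F^2=\|X_1\|_F^2+\|X_2\|_F^2$. Hence
$$\|P_\Psi X\|_F^2\le2s\nu\|X\|_F^2\le10^{-4}p\|X\|_F^2.$$

The case $\Delta=0$ is trivial, so rescale to $\sqrt p\|\Delta\|_F=1$. Split $\Delta$ along $T_*$ and its orthogonal complement. By (5) and (7),
$$0.93\le\|P_\Phi\Delta\|_F\le1.06,\qquad\|P_\Psi\Delta\|_F\le0.02.$$
Then (6) gives $\|D\|_F^2\le3(1.06)^2<4$, and
$$\begin{aligned}\langle D,P_T\Delta\rangle&=\|P_\Phi\Delta\|_F^2-\|P_\Psi\Delta\|_F^2+\langle D,P_\Psi\Delta\rangle-\langle D,P_\Phi P_T^\perp\Delta\rangle\\&\ge0.93^2-0.02^2-0.04-0.02>\tfrac12.\end{aligned}$$

If $\|\Delta\|_F\le\sqrt p\,\sigma_r^*/200$, then (7) follows from (5). By duality, $\|P_{T_*}D\|_F\le\sqrt{1.1p}\,\|D\|_F$. Moreover,
$$\|UU^T-U^*U^{*T}\|=\|(I-UU^T)U^*\|\le\|\Delta\|/\sigma_r^*,$$
and likewise for $V$. Thus $\|P_T-P_{T_*}\|\le\sqrt p/100$, which gives $\|P_TD\|_F\le3p\|\Delta\|_F$. ∎

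**Proof of Lemma 4.** We have $\sigma_r(U^TWV)\ge\frac34\sigma_r(L)$ and $\sigma_{r+1}(W)\le\frac14\sigma_r(L)$, so both retractions are well defined and have rank $r$. The orthographic retraction differs from $W$ by
$$(I-UU^T)\xi V\,(U^TWV)^{-1}\,U^T\xi(I-VV^T).$$
The squared Frobenius norms of the two outer factors sum to at most $\|\xi\|_F^2$. The product therefore has Frobenius norm at most $\frac23\delta\|\xi\|_F$. The projective retraction is at least as close to $W$. ∎

**Proof of Lemma 5.** By scaling, assume that $x=u$ and $y=v$ are unit vectors. Write $R_L(\xi)=\sigma^+u^+v^{+T}$ with unit vectors $u^+,v^+$. By Lemma 4, $\sigma^+=1+O(\delta)$ and $\sigma^+\ge1/2$. We claim that the signs can be chosen so that
$$\sigma^+u^+=(1+O(\delta^2))Wv+O(\delta^2)u,\qquad\sigma^+v^+=(1+O(\delta^2))W^Tu+O(\delta^2)v.\tag{24}$$

The orthographic retraction is $(Wv)(W^Tu)^T/(u^TWv)$. Both $\|Wv\|$ and $\|W^Tu\|$ equal $(1+O(\delta^2))u^TWv$, which gives (24).

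For the projective retraction, $\sigma^+u^+=Wv^+$ and $\sigma^+v^+=W^Tu^+$. Hence the components of $u^+$ and $v^+$ orthogonal to $u$ and $v$ have norm at most $\delta/(1-\delta)$. With a suitable common sign, $u^Tu^+$ and $v^Tv^+$ are both $1-O(\delta^2)$. Since $\xi\in T$,
$$Wv^+=(v^Tv^+)Wv+\big(u^T\xi(I-vv^T)v^+\big)u,$$
and the last coefficient is $O(\delta^2)$. This proves the first identity in (24), and the second is symmetric.

Finally, $Wv=u-\eta Dv$ and $W^Tu=v-\eta D^Tu$. Take $x^+=\sigma^+u^+$ and $y^+=v^+$. ∎

**Proof of Lemma 6.** The projective retraction multiplies $W$ on the right by an orthogonal projection. Its $i$-th row therefore has squared norm at most
$$\|W_i\|^2=\|W_iV\|^2+\|U_iU^T\xi(I-VV^T)\|^2\le\|W_iV\|^2+\delta^2\|L_i\|^2,$$
where we used $\|U_i\|\le\|L_i\|/\sigma_r(L)$.

The $i$-th row of the orthographic retraction is $W_iV(V^T+N)$, where $N=(U^TWV)^{-1}U^T\xi(I-VV^T)$. Since $NV=0$ and $\|N\|\le4\delta/3$, we have $\|V^T+N\|^2\le1+2\delta^2$. ∎
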